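# Equilibrium Programming: Exponential Lower Bounds for Best-Response Methods at High Accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract** — The equilibrium-programming problem is studied when only its extremal (best-response) mapping can be evaluated. For $n\ge2$ and $\log_2(1/\varepsilon)\ge400n^4$, it is proved that any method, even a randomized one, needs in the worst case at least $(c\,n^{-2}\log(1/\varepsilon))^n$ evaluations to find an $\varepsilon$-equilibrium of a skew-symmetric problem generated by a smooth strongly convex function of $n$ variables. Here $c>0$ is an absolute constant. The same bound holds for gradients with a small relative error and for two-person games with a common convex Lipschitz cost. For $n$-person games with scalar strategies and a common smooth convex (not necessarily strictly convex) cost, the exact order of complexity is found for every fixed $n\ge2$. It is $\log^{n-1}(1/\varepsilon)$ for best responses and $\log^n(1/\varepsilon)$ for the signs of all partial derivatives.

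## 1. FORMULATION OF THE PROBLEM

Let $\Omega$ be a convex compact set, and let $\Phi(v,w)$ be continuous on $\Omega\times\Omega$ and convex in $w$. We seek a fixed point of the extremal mapping:

$$v^*\in W(v^*),\qquad W(v)=\operatorname{Argmin}\{\Phi(v,w)\mid w\in\Omega\}.\tag{1.1}$$

A point $v$ is an *$\varepsilon$-equilibrium* if $\Phi(v,v)-\min_w\Phi(v,w)\le\varepsilon$. In a game, $\Phi$ is the sum of the players' costs under unilateral deviations, and $W(v)$ lists their best responses.

Antipin [1] proposed the skew-symmetry condition

$$\Phi(w,w)-\Phi(w,v)-\Phi(v,w)+\Phi(v,v)\ge0\tag{1.2}$$

as the counterpart of convexity for (1.1). Under it he proved the convergence of methods assembled from regularized steps of the type

$$v\mapsto\operatorname{argmin}\left\{\tfrac12|w-v|^2+\alpha\Phi(v,w)\mid w\in\Omega\right\}.\tag{1.3}$$

Problem (1.1) depends only on which deviations are best, whereas (1.3) also depends on how much they gain. Fictitious play, alternating and coordinate minimization, and the Frank–Wolfe method [2] with prescribed steps do not use this extra information. We ask whether an efficient method can do without it.

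A *method* knows $\varepsilon$ and the class of problems. It chooses points $v\in\Omega$, adaptively and possibly at random, receives the whole set $W(v)$ for each, and finally outputs a point. Only queries are counted. We consider three classes, each of which is a convex minimization problem in another form.

**A. Skew-symmetric problems with a potential.** Here $\Omega=\{v\in\mathbb R^n\mid\|v\|_1\le1\}$ and $\Phi(v,w)=\langle\nabla\varphi(v),w\rangle$. The function $\varphi$ is strongly convex, $|\nabla\varphi|\le1$, and $\nabla\varphi$ is $1$-Lipschitz. Condition (1.2) holds, and so does the Lipschitz-type condition (6.6) of [1], with constant $1$. The set $W(v)$ gives the indices and signs of the partial derivatives of largest modulus.

**B. Two-person games with a common cost.** Each player chooses a point of $[-1,1]^n$. Both minimize the same jointly convex $1$-Lipschitz function $P$.

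**C. $n$-person games with a common cost.** Player $i$ chooses $v_i\in[-1,1]$, and $\Phi(v,w)=\sum_iP(w_i,v_{-i})$. The function $P$ is convex, $|\nabla P|\le1$, and $\nabla P$ is $1$-Lipschitz. For this class we also consider *sign queries*, which return $\operatorname{sgn}\partial_iP(v)\in\{-1,0,1\}$ for all $i$.

With exact subgradients these classes are easy. Let $G$ be a vector field bounded by $1$ in the interior of a cube or cross-polytope $\Omega$. By [3], the ellipsoid method evaluates $G$ a number of times polynomial in $n$ and $\log(1/\eta)$ and finds points $v^t$ and convex weights $\beta_t$ such that

$$\sum_t\beta_t\langle G(v^t),v^t-w\rangle\le\eta\qquad\forall w\in\Omega .$$

For a subgradient field, the weighted mean of the $v^t$ minimizes $\varphi$ or $P$ to within $\eta$. It is an $\varepsilon$-equilibrium when $\eta=\varepsilon^2/(9n)$. In classes A and C, step (1.3) with small $\alpha$ at an interior point reveals the gradient to within $\alpha$ in each coordinate. Thus polynomially many regularized steps suffice there.

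We show that no such polynomial bound is possible without regularization. In all the lower bounds,

$$n\ge2,\qquad m=\left\lfloor\frac{\log_2(1/\varepsilon)}{400n^2}\right\rfloor\ge n^2.\tag{1.4}$$

We call $N$ queries *insufficient* for a class if every method making at most $N$ queries finds an $\varepsilon$-equilibrium with probability at most $2^{-m}$ on some problem of the class. Our results are as follows.

- In classes A and B, $m^n/2$ evaluations of $W$ are insufficient (Theorems 2 and 3). For $\varepsilon=2^{-400n^4}$ this number is $n^{2n}/2$.
- In class A, the same is true of gradients with relative error $2^{-m}$ (Theorem 2).
- In class C, $m^n/2$ sign queries are insufficient, and so are $m^{n-1}/(400n^3)$ evaluations of $W$ (Theorem 4). For fixed $n$, nested bisection attains both orders (Theorem 5).

Best-response queries were studied in [4], which gives polynomial bounds for bimatrix games in which one player has a bounded number of strategies. In [5], a nondegenerate hidden linear program is solved in polynomial time from the index of a most violated constraint, and an exponential lower bound is proved for an arbitrary violated constraint. Signs of derivatives in *freely chosen* directions permit smooth convex minimization in polynomially many queries [6]. Gradients with a relative error permit it at a cost polynomial in the condition number [7]. The exponential bound of [8] concerns general Brouwer fixed points. We know of no earlier superpolynomial bound for the classes and queries above.

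The device of disclosing an instance one level at a time comes from [9]. A lower bound for two nested binary searches was proved for Tarski fixed points in [10]. Here we nest $n$ searches inside a convex function.

## 2. NESTED SEARCH

Put $q=2^{-10m}$ and $\ell_j=q^{2j}$. By (1.4),

$$2n\le m,\qquad m^n\le2^{2m},\qquad\varepsilon\le q^{40n^2}.$$

For $x\in X=[-1,1]^n$, we write $x_{<j}$ and $x_{\le j}$ for its first $j-1$ and first $j$ coordinates. All distances in this section are in the maximum norm.

The *nodes of level $j$*, $1\le j\le n$, are the points $z\in\ell_j\mathbb Z^{j-1}\cap[-1,1]^{j-1}$. Level $1$ has a single node. An *instance* assigns to each node a coefficient $\xi_{j,z}\in q\mathbb Z\cap[-1/2,1/2]$. Let $\theta(t)=\cos^2(\pi t/2)$ for $|t|\le1$ and $\theta(t)=0$ otherwise. Define

$$a_j(x)=\sum_z\xi_{j,z}\prod_{i<j}\theta\!\left(\frac{x_i-z_i}{\ell_j}\right),\qquad r_j(x)=x_j-a_j(x).\tag{2.1}$$

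The products form a partition of unity, and the node nearest to $x_{<j}$ has weight at least $2^{-n}$. The function $a_j$ depends only on $x_{<j}$, has a Lipschitz gradient, and satisfies

$$|a_j|\le\tfrac12,\qquad|\partial_ia_j|\le2/\ell_j,\qquad|\partial_i\partial_{i'}a_j|\le5/\ell_j^2\ \text{ a.e.}\tag{2.2}$$

Moreover, $\partial_ia_j=0$ when $x_i=\pm1$. By (2.2), $r_j$ is $(2n/\ell_j)$-Lipschitz in $x_{\le j}$.

**Definition 1.** *A probe $x\in X$ reaches level $j$ if $|r_i(x)|\le q$ for all $i>j$. It passes level $j$ if, in addition, $|r_j(x)|\le q$. A probe that passes level $1$ is successful. Any other probe stops at the largest $k$ with $|r_k(x)|>q$. The answer to it consists of $k$, the sign of $r_k(x)$, and all coefficients $\xi_{j,z}$ with $j>k$ and $\|z-x_{<j}\|_\infty\le2\ell_j$.*

Thus information about level $j$ is available only at points where all later equations have been solved. The finer meshes force these equations to be solved afresh at each new location.

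**Theorem 1.** *Let the coefficients be independent and uniformly distributed. A strategy that makes fewer than $m^n$ probes makes a successful probe with probability at most $2^{-m}$.*

**Proof.** Fixing the random choices of the strategy, we may assume that it is deterministic. Let $N<m^n$ bound the number of probes, and put $s_j=q\ell_j/n$. Call a set of probes *$j$-separated* if their projections $x_{\le j}$ are pairwise more than $s_j$ apart.

A probe is *sensitive* to the node $(j,z)$ if it reaches level $j$ and $\|x_{<j}-z\|_\infty\le2\ell_j$. The answers to other probes do not depend on $\xi_{j,z}$. Call the node *lucky* if some sensitive probe passes level $j$ and the first such probe $x$ has two properties:

- $\|x_{<j}-z\|_\infty\le\ell_j/2$;
- the sensitive probes preceding $x$ contain no $j$-separated set of size $m$.

We first show that lucky nodes are improbable. Fix all coefficients except $\xi_{j,z}$. This determines whether any sensitive probe is made. Until a sensitive probe passes level $j$, the only undetermined part of an answer is the sign of $r_j$ at a sensitive probe.

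Mark a sensitive probe as *new* if its projection $x_{\le j}$ is more than $s_j$ from those of all earlier new probes. Two probes that stop at level $j$ and are within $s_j$ of each other have the same sign, because $(2n/\ell_j)s_j=2q$. Hence the signs at the new probes determine the run.

If the node is lucky, at most $m-1$ new probes precede $x$. Therefore $x$ belongs to a set of at most $N2^{m-1}$ points that does not depend on $\xi_{j,z}$. At any such point within $\ell_j/2$ of $z$, the inequality $|r_j|\le q$ confines $\xi_{j,z}$ to an interval of length $2^{n+1}q$. This has probability at most $2^{n+2}q$. Consequently,

$$\Pr\{(j,z)\text{ is lucky}\}\le N2^{m+n+1}q\,\Pr\{\text{some probe is sensitive to }(j,z)\}.$$

Each probe is sensitive to at most $5^n$ nodes. Summing over the nodes, we find that a lucky node exists with probability at most

$$N^25^n2^{m+n+1}q\le2^{7m}q\le2^{-m}.$$

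Now suppose that no node is lucky. We claim that each probe $x$ passing level $j$ has $m$ *children*. These are probes that reach level $j$, form a $j$-separated set, and lie within $7m\ell_j$ of $x$ in the first $j-1$ coordinates.

Let $z$ be a node nearest to $x_{<j}$. If $x$ is the first probe sensitive to $(j,z)$ that passes level $j$, then, since the node is not lucky, suitable children exist within $3\ell_j$ of $x$. Otherwise an earlier probe passes level $j$ within $3\ell_j$ of $x$, and we repeat the argument with that probe. Here distances refer to the first $j-1$ coordinates.

This produces a finite chain with steps at most $3\ell_j$, whose last member has $m$ suitable probes within $3\ell_j$. If the chain stays within $6m\ell_j$ of $x$, these probes are children of $x$. If it does not, then for each $i=0,\dots,m-1$ it contains a probe whose distance from $x$ lies in $[6i\ell_j,(6i+3)\ell_j]$. These $m$ probes are children of $x$. The claim follows.

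For $j<n$, reaching level $j$ means passing level $j+1$. Starting from a successful probe, we therefore obtain a tree with $m^n$ leaves. Two branches that split at level $j$ start more than $s_j$ apart in the first $j$ coordinates. Each subsequently moves in these coordinates by at most

$$\sum_{i>j}7m\ell_i\le8mq^2\ell_j<s_j/2 .$$

The leaves are thus distinct probes, contrary to $N<m^n$. Hence success is impossible without a lucky node. $\square$

Theorem 1 is applied in the following way. Associate an equilibrium problem with each instance. Suppose that the reply to any query is determined by the answers to at most $K$ adaptively chosen probes, unless one of them is successful. Suppose also that a fixed rule converts every $\varepsilon$-equilibrium into a successful probe. A method with $N$ queries then yields a search strategy with $KN+1$ probes. Therefore,

$$KN+1<m^n\quad\Longrightarrow\quad N\text{ queries are insufficient}.\tag{2.10}$$

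## 3. CONVEX FUNCTIONS WITH NESTED VALLEYS

Put

$$\gamma_j=q^{n-j},\qquad\lambda_j=q^{6nj},\qquad\omega=q^{3n}\lambda_n,\qquad\tau=q^{n+1}\lambda_n .$$

Later levels have steeper slopes $\gamma_j$ and smaller amplitudes $\lambda_j$. For $y\in\mathbb R^n$, let $x(y)$ be the projection of $(y_1/\lambda_1,\dots,y_n/\lambda_n)$ onto $X$. Let $H(t)=t^2/2$ for $|t|\le1$ and $H(t)=|t|-1/2$ otherwise. On the cube $\|y\|_\infty<1/q$, define

$$R_j(y)=y_j-\lambda_ja_j(x(y)),\qquad c(y)=q^{n+1}\sum_i\left[\lambda_iH(y_i/\lambda_i)+\tfrac q2y_i^2\right],$$

$$f(y)=\sum_{j=1}^n\gamma_j|R_j(y)|+c(y).\tag{3.1}$$

The function $c$ does not depend on the instance. Since $\partial_ia_j$ vanishes when $x_i=\pm1$, each $R_j$ has a Lipschitz gradient. It depends only on $y_{\le j}$, and (2.2) gives

$$\partial_jR_j=1,\qquad|\partial_iR_j|\le q^{3n}\ \ (i<j),\qquad|\partial_ic|\le2q^{n+1}.\tag{3.2}$$

Also, $R_j(y)$ has the sign of $r_j(x(y))$, and $|R_j(y)|\ge\lambda_j|r_j(x(y))|$. From (3.2),

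$$|\partial_if-\gamma_i\operatorname{sgn}R_i|\le3q^{n+1}\quad\text{a.e.},\tag{3.3}$$

and

$$f_{<k}:=\sum_{j<k}\gamma_j|R_j|+c\quad\text{is }2q\gamma_k\text{-Lipschitz in }\|\cdot\|_1.\tag{3.4}$$

In particular, $f$ is $2$-Lipschitz in $\|\cdot\|_1$.

**Property 1.** *The function $f$ is strongly convex with modulus $q^{n+2}$.*

Indeed, $f$ is the maximum of the functions $\sum_j\pm\gamma_jR_j+c$ over all choices of signs. Use the variables $t_i=y_i/\lambda_i$. The rows and columns of the Hessian of $\sum_j\pm\gamma_jR_j$ with $|t_i|>1$ vanish. By (2.2), its quadratic form at a vector $d$ has modulus at most

$$\sum_{i:\,|t_i|<1}d_i^2\sum_{j>i}5n\lambda_jq^{-4n}\le q^{n+1}\sum_{i:\,|t_i|<1}\lambda_id_i^2\quad\text{a.e.}$$

The right-hand side is the Hessian form of the terms of $c$ containing $H$. The quadratic terms of $c$ supply the stated modulus.

The equations $R_1=\dots=R_n=0$ have a unique solution $y^\circ$, found successively, and $|y_j^\circ|\le\lambda_j/2$.

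**Property 2.** *We have*

$$f(y)-f(y^\circ)\ge q^n\sum_j|R_j(y)|\ge\tfrac12q^n\|y-y^\circ\|_1.\tag{3.5}$$

*In particular, if $f(y)-f(y^\circ)\le\tau$, then $x(y)$ is a successful probe.*

By (3.2), the map $y\mapsto y-R(y)$ is $\tfrac12$-Lipschitz in $\|\cdot\|_1$. Hence $\|y-y^\circ\|_1\le2\sum_j|R_j(y)|$. Now use $\gamma_j\ge q^{n-1}$ and the bound on $\partial_ic$. For the last assertion, note that $|R_j|\le q\lambda_n$ implies $|r_j|\le q$.

**Property 3.** *Suppose that the probe $x(y)$ stops at level $k$, and that a second instance, with function $\tilde f$, gives the same answer to it. Then, on the cube $\|y'-y\|_\infty\le\omega/q$, the function $R_k$ has a constant nonzero sign. On this cube, $f-\tilde f$ depends only on $y'_{<k}$ and is $5q\gamma_k$-Lipschitz in $\|\cdot\|_1$.*

We have $|R_k(y)|>q\lambda_k$, while $R_k$ changes by at most $2\omega/q<q\lambda_k$ on the cube. The same holds for the second instance, with the same sign. On the cube, $x(y')$ moves by at most $q^{2n}\le\ell_j$. The disclosed coefficients therefore determine $R_j$ there for every $j>k$. Thus

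$$f-\tilde f=\pm\gamma_k(R_k-\tilde R_k)+f_{<k}-\tilde f_{<k},$$

and the assertion follows from (3.2) and (3.4).

We also need a standard smoothing operation. Let $h^{[\delta]}(v)$ be the mean of $h$ over the cube of radius $\delta$ centered at $v$. If $h$ is convex and $L$-Lipschitz in $\|\cdot\|_1$, then $h^{[\delta]}$ is convex and $|h^{[\delta]}-h|\le nL\delta$. Its gradient is the mean of $\nabla h$. This gradient is $(nL/\delta)$-Lipschitz, since $\partial_ih^{[\delta]}$ is a mean of difference quotients with step $2\delta$.

## 4. SKEW-SYMMETRIC PROBLEMS

**Theorem 2.** *Under* (1.4), *$m^n/2$ evaluations of $W$ are insufficient for class* A, *even if the modulus of strong convexity is at least $\varepsilon^{1/4}$. The same is true if a query at $v$ returns a vector $G(v)$ about which it is known only that*

$$|G(v)-\nabla\varphi(v)|\le2^{-m}|\nabla\varphi(v)|.\tag{4.1}$$

**Proof.** Take $\varphi=q^2\omega f^{[\omega]}$. It belongs to class A, and its modulus is $q^{n+4}\omega\ge q^{10n^2}\ge\varepsilon^{1/4}$.

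Given a query $v$, make the probe $x(v)$, and suppose that it stops at level $k$. By Property 3, its answer determines $\partial_k\varphi(v),\dots,\partial_n\varphi(v)$ exactly. Since $R_k$ has a constant sign on the averaging cube, (3.3) gives

$$|\partial_kf^{[\omega]}(v)|\ge\gamma_k/2,\qquad|\partial_if^{[\omega]}(v)|\le2q\gamma_k\quad(i<k).\tag{4.2}$$

Every partial derivative of largest modulus therefore has index at least $k$. Hence the answer determines $W(v)$.

For the second assertion, let $G(v)$ be $\nabla\varphi(v)$ with its first $k-1$ coordinates replaced by zeros. If the probe is successful, let $G(v)=\nabla\varphi(v)$. By (4.2), the relative error is at most $4\sqrt n\,q\le2^{-m}$. Again the answer to an unsuccessful probe determines the reply.

Finally, let $v$ be an $\varepsilon$-equilibrium. Since $y^\circ\in\Omega$,

$$\varphi(v)-\varphi(y^\circ)\le\langle\nabla\varphi(v),v-y^\circ\rangle\le\varepsilon .$$

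Consequently,

$$f(v)-f(y^\circ)\le\frac{\varepsilon}{q^2\omega}+4n\omega\le\tau .$$

By Property 2, $x(v)$ is successful. Apply (2.10) with $K=1$. $\square$

The proof uses only $\varphi(v)-\min\varphi\le\varepsilon$, so the bound also applies to minimization of $\varphi$. In particular, no fixed positive relative error in the gradient is compatible with a number of queries polynomial in $n$ and $\log(1/\varepsilon)$ for this class.

## 5. GAMES WITH A COMMON COST

In a game, every player replies to each query. To prevent any of them from disclosing an early level, we place the valleys in general position with respect to the coordinate axes.

Let $U$ be the $n\times n$ Pascal matrix, with entries $\binom{i+j-2}{i-1}\le4^{n-1}$ and rows $u_j$. It is the Gram matrix of the functions $t^i/i!$, $0\le i<n$, for the measure $e^{-t}dt$ on $(0,\infty)$. All its minors are positive integers (see [11]). Thus any $n$ of the $2n$ vectors $e_1,\dots,e_n,u_1,\dots,u_n$ form a matrix $M$ with $|\det M|\ge1$. The cofactors of $M$ are at most $(n4^n)^{n-1}$ in modulus. Hence

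$$\|d\|_1\le2^{3m}\|Md\|_\infty,\qquad\|Ud\|_1\le2^{2m}\|d\|_1.\tag{5.1}$$

Put $g(v)=f(Uv)$ on $[-2,2]^n$. This function is strongly convex and $q^{-1}$-Lipschitz in $\|\cdot\|_1$. Its minimizer $v^\circ=U^{-1}y^\circ$ lies in $[-1,1]^n$. In this section, the *probe at $v$* means $x(Uv)$, and a *box* is a product of closed intervals.

**Lemma 1.** *Suppose that the probe at $v\in[-1,1]^n$ is unsuccessful. Let $B$ be a box contained in $\{v'\mid\|v'-v\|_\infty\le10\omega\}$. There is a point $w\in B$ such that, for every instance giving the same answer to this probe,*

$$g(w')\ge g(w)+q^n\|w'-w\|_1\qquad\forall w'\in B.\tag{5.2}$$

**Proof.** Let the probe stop at level $k$, and let $w$ minimize $g$ on $B$ for one such instance. The set $UB$ lies in the cube of Property 3. Therefore the largest index $p$ with $R_p(Uw)\ne0$ exists and satisfies $p\ge k$.

Let $\nu_j$ be the gradient of $R_j(U\,\cdot)$ at $w$. By (3.2), $\|\nu_j-u_j\|_\infty\le q$. Put $\sigma=2^{-4m}$. By (5.1), any $n$ of the vectors $e_i,\nu_j$ form a matrix $M'$ with$$\|M'd\|_\infty\ge\sigma\|d\|_1.\tag{5.3}$$

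Also, $|\langle\nu_j,d\rangle|\le2^m\|d\|_1$. Define

$$D(d)=\sum_{j>p}\gamma_j|\langle\nu_j,d\rangle|+\gamma_p\operatorname{sgn}R_p(Uw)\,\langle\nu_p,d\rangle .$$

By (3.4) and (5.1), the directional derivative of $g$ satisfies

$$|g'(w;d)-D(d)|\le2^{2m+1}q\gamma_p\|d\|_1\le\tfrac14\sigma\gamma_p\|d\|_1.\tag{5.4}$$

Cut the cone of feasible directions at $w$ by the hyperplanes $d_i=0$ and $\langle\nu_j,d\rangle=0$, $j>p$. The pieces are pointed polyhedral cones, on each of which $D(d)$ and $\|d\|_1$ are linear.

Let $d$ generate an extreme ray of a piece. It is orthogonal to $n-1$ of the vectors $e_i$ and $\nu_j$, $j>p$. By (5.3), each product $\langle\nu_j,d\rangle$ is either zero or at least $\sigma\|d\|_1$ in modulus, and the latter holds for $j=p$. Since $\gamma_{j-1}=q\gamma_j$ and $2^{m+1}q\le\sigma/2$, the nonzero term of $D(d)$ with the largest index dominates the rest. Thus

$$|D(d)|\ge\tfrac12\sigma\gamma_p\|d\|_1 .$$

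Optimality gives $g'(w;d)\ge0$, so (5.4) excludes the negative sign. By linearity on each piece, $D(d)\ge\tfrac12\sigma\gamma_p\|d\|_1$ for all feasible directions. Now (5.4) and convexity yield

$$g(w')-g(w)\ge\tfrac14\sigma\gamma_k\|w'-w\|_1\qquad\forall w'\in B .$$

By Property 3 and (5.1), passing to another instance with the same answer changes $g$ on $B$ by a function with Lipschitz constant at most $5q2^{2m}\gamma_k$. Since $(\sigma/4-5q2^{2m})\gamma_k\ge q^n$, we obtain (5.2). $\square$

**Theorem 3.** *Under* (1.4), *$m^n/2$ evaluations of $W$ are insufficient for class* B, *even if all best responses are unique.*

**Proof.** Denote the two strategies by $v^1,v^2$, and put

$$P(v^1,v^2)=q^3\left[g(v^1)+\kappa(v^1-v^2)\right],\qquad\kappa(h)=q^{n+1}\|h\|_1+q^{-2}\sum_i(|h_i|-\omega)_+ .$$

This function belongs to class B. The second player's unique best response to $v^1$ is $v^1$. The first player's best response is unique by strong convexity.

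Because $q^{-2}$ exceeds the Lipschitz constant of $g$, the first player's response to $v^2$ lies in the box

$$B=\{w\in[-1,1]^n\mid\|w-v^2\|_\infty\le\omega\}.$$

On $B$, the term $\kappa(w-v^2)$ is $q^{n+1}$-Lipschitz. If the probe at $v^2$ is unsuccessful, the response is therefore the point $w$ of Lemma 1. Thus one probe determines $W(v^1,v^2)$.

Let $(v^1,v^2)$ be an $\varepsilon$-equilibrium. The second player's regret gives $\|v^1-v^2\|_1\le\varepsilon q^{-n-4}\le\omega/2$. By (3.5) and (5.1),

$$g(v^1)-g(v^\circ)\ge2q^{n+1}\|v^1-v^\circ\|_1 .$$

The deviation $v^1+(\omega/4)(v^\circ-v^1)$ stays in $B$. By convexity and the last inequality, it gains at least $q^3\omega[g(v^1)-g(v^\circ)]/8$. Hence

$$g(v^1)-g(v^\circ)\le\frac{8\varepsilon}{q^3\omega}\le\tau,$$

and the probe at $v^1$ is successful. Apply (2.10) with $K=1$. $\square$

For class C the cost must be smooth. Direct smoothing is unsuitable, because the exact zeros of the partial derivatives could then depend on every level. We first separate the regions in which a partial derivative is positive and negative. We then average over a cube too small to meet both.

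**Theorem 4.** *Under* (1.4), *$m^n/2$ sign queries are insufficient for class* C. *So are $m^{n-1}/(400n^3)$ evaluations of $W$.*

**Proof.** Let $B(v)$ be the cube of radius $\omega$ centered at $v$. Put

$$F(v)=\min_{w\in B(v)}g(w),\qquad\delta=q^{n+2}\omega,\qquad P=q^2\delta F^{[\delta]}.\tag{5.5}$$

The function $F$ is convex and $q^{-1}$-Lipschitz in $\|\cdot\|_1$, so $P$ belongs to class C.

Suppose that the probe at $v$ is unsuccessful. We show that its answer determines the signs of all $\partial_iP$ throughout $B(v)$. All the boxes used below lie within $10\omega$ of $v$, so Lemma 1 applies to them.

First, let $\|v'-v\|_\infty\le2\omega$ and $v''=v'\pm te_i$, where $0<t\le\omega$. The union $B(v')\cup B(v'')$ is a box. The inequality $F(v'')<F(v')$ holds exactly when the unique minimizer of $g$ on this box lies outside $B(v')$. By Lemma 1, the answer determines whether this happens. At a point of differentiability, convexity shows that these comparisons determine the sign of $\partial_iF(v')$. Thus two instances with the same answer have the same signs of $\partial_iF$ almost everywhere within $2\omega$ of $v$.

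Next, write the minimizer of $g$ on $B(v')$ as $v'+h(v')$. If $h_i(v')>-\omega$, this minimizer remains feasible when $v'_i$ increases slightly, so $F$ does not increase. With the symmetric observation, we obtain

$$\partial_iF(v')>0\ \Rightarrow\ h_i(v')=-\omega,\qquad\partial_iF(v')<0\ \Rightarrow\ h_i(v')=\omega.\tag{5.6}$$

Let $v',v''$ lie in one averaging cube of radius $\delta$ centered in $B(v)$. Put $h'=h(v')$ and $h''=h(v'')$. By (5.2),

$$\begin{aligned}q^n\|h''-h'\|_1&\le g(v'+h'')-g(v'+h')\\&\le g(v''+h'')-g(v''+h')+2q^{-1}\|v'-v''\|_1\le4n\delta/q .\end{aligned}$$

Hence $\|h''-h'\|_1\le4nq\omega<2\omega$. By (5.6), $\partial_iF$ cannot take both positive and negative values on this cube. The sign of its mean is therefore determined by its signs almost everywhere. This proves the assertion about $\partial_iP$. In particular, a sign query costs one probe.

Now consider an evaluation of $W$. For fixed $v_{-i}$, the function $t\mapsto\partial_iP(t,v_{-i})$ is continuous and nondecreasing, and the best responses of player $i$ form an interval. Bisection with $\lceil\log_2(2/\omega)\rceil\le80n^2m$ sign queries places either endpoint in a segment of length at most $\omega$. The last query is an end of this segment, so the answer to its probe determines the signs on the whole segment. It therefore determines the required endpoint exactly. The entire set $W(v)$ is thus obtained from at most $160n^3m$ probes.

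Finally, let $v$ be an $\varepsilon$-equilibrium. Let player $i$ move by $\sqrt\varepsilon\,(v_i^\circ-v_i)$. Smoothness of $P$ gives

$$\sqrt\varepsilon\,\partial_iP(v)(v_i-v_i^\circ)-2\varepsilon\le\varepsilon .$$

Summing and using convexity, we get $P(v)-P(v^\circ)\le3n\sqrt\varepsilon$. Since $|F^{[\delta]}-g|\le2n\omega/q$,

$$g(v)-g(v^\circ)\le\frac{3n\sqrt\varepsilon}{q^2\delta}+\frac{4n\omega}{q}\le\tau .$$

The probe at $v$ is successful. Apply (2.10) with $K=1$ and $K=160n^3m$, respectively. $\square$

Zero signs and entire best-response intervals are disclosed in Theorem 4. The bound therefore does not rely on an unfavorable choice among tied responses.

## 6. THE NESTED BISECTION METHOD

Recursive bisection is a familiar way to compute fixed points in small dimension (see, e.g., [12]). We give the short argument for class C to show that the exponents in Theorem 4 are exact.

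**Theorem 5.** *Fix $n\ge2$. As $\varepsilon\to0$, the least number of queries with which an $\varepsilon$-equilibrium of every game in class* C *can be found with probability at least $1/2$ is*

$$\Theta\!\left(\log^n\frac1\varepsilon\right)\ \text{for sign queries},\qquad\Theta\!\left(\log^{n-1}\frac1\varepsilon\right)\ \text{for evaluations of }W.$$

*The constants depend on $n$. Both orders are attained by deterministic methods.*

**Proof.** The lower bounds follow from Theorem 4. For the upper bounds it suffices to minimize $P$ to within $\varepsilon/n$. We construct recursively a procedure that minimizes over $d$ coordinates to within $\eta\le1$, with the other coordinates fixed.

Write the free variables as $(t,u)$, where $t$ is scalar. Put $\psi(t)=\min_uP(t,u)$, which is $1$-Lipschitz, and $\eta'=(\eta/9n)^2$. At the midpoint $t$ of the current interval, find recursively a point $u$ with $P(t,u)\le\psi(t)+\eta'$.

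For any feasible $u'$, a step of relative length $\sqrt{\eta'}$ toward $u'$ gains at most $\eta'$. Since $|u-u'|^2\le4n$, smoothness gives

$$\langle\nabla_uP(t,u),u-u'\rangle\le3n\sqrt{\eta'}=\eta/3 .$$

If $\partial_tP(t,u)\ge0$, convexity yields $\psi(t')\ge\psi(t)-\eta/3$ for all $t'\ge t$, and we discard the right half of the interval. If $\partial_tP(t,u)\le0$, we may likewise discard the left half.

After $\lceil\log_2(6/\eta)\rceil$ steps, the interval has length at most $\eta/3$. Either it contains a minimizer of $\psi$, or one of its ends has value at most $\min\psi+\eta/3$. The last computed point thus has error at most $2\eta/3+\eta'\le\eta$. The number of queries satisfies

$$T_d(\eta)\le\lceil\log_2(6/\eta)\rceil\left(T_{d-1}(\eta')+1\right),\qquad T_0=0.\tag{6.1}$$

This proves the bound for sign queries.

Every midpoint is interior. Comparing it with a best response therefore establishes one of the two required inequalities for $\partial_tP$. With evaluations of $W$ we also have $T_1=1$, and (6.1) gives the second bound. $\square$

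The lower bounds concern high accuracy. In class A, the Frank–Wolfe method [2] uses only $W$ and needs a number of steps polynomial in $1/\varepsilon$. What regularization makes possible is a bound polynomial in both $n$ and $\log(1/\varepsilon)$.

The costs (5.5) are not strictly convex, and we have not proved Theorem 4 for strictly convex costs. Theorems 3 and 4 also do not cover queries in which a player compares two arbitrary strategies. We claim no matching upper bounds for classes A and B.

## REFERENCES

1. Antipin, A.S., Equilibrium Programming: Proximal Methods, *Comput. Math. Math. Phys.*, 1997, vol. 37, no. 11, pp. 1285–1296.

2. Frank, M. and Wolfe, P., An Algorithm for Quadratic Programming, *Naval Res. Logist. Quart.*, 1956, vol. 3, pp. 95–110.

3. Nemirovski, A., Onn, S., and Rothblum, U.G., Accuracy Certificates for Computational Problems with Convex Structure, *Math. Oper. Res.*, 2010, vol. 35, no. 1, pp. 52–78.

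4. Goldberg, P.W. and Marmolejo-Cossío, F.J., Learning Convex Partitions and Computing Game-theoretic Equilibria from Best Response Queries, arXiv:1807.06170, 2018.

5. Bei, X., Chen, N., and Zhang, S., Solving Linear Programming with Constraints Unknown, arXiv:1304.1247, 2013.

6. Karabag, M.O., Neary, C., and Topcu, U., Smooth Convex Optimization Using Sub-Zeroth-Order Oracles, in *Proc. AAAI Conf. on Artificial Intelligence*, 2021.

7. de Klerk, E., Glineur, F., and Taylor, A.B., On the Worst-Case Complexity of the Gradient Method with Exact Line Search for Smooth Strongly Convex Functions, *Optim. Lett.*, 2017, vol. 11, pp. 1185–1199.

8. Hirsch, M.D., Papadimitriou, C.H., and Vavasis, S.A., Exponential Lower Bounds for Finding Brouwer Fixed Points, *J. Complexity*, 1989, vol. 5, pp. 379–416.

9. Nemirovsky, A.S. and Yudin, D.B., *Problem Complexity and Method Efficiency in Optimization*, New York: Wiley, 1983.

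10. Etessami, K., Papadimitriou, C., Rubinstein, A., and Yannakakis, M., Tarski's Theorem, Supermodular Games, and the Complexity of Equilibria, in *Proc. Innovations in Theoretical Computer Science*, 2020.

11. Karlin, S., *Total Positivity*, Stanford: Stanford Univ. Press, 1968.

12. Shellman, S. and Sikorski, K., A Recursive Algorithm for the Infinity-Norm Fixed Point Problem, *J. Complexity*, 2003, vol. 19, pp. 799–834.
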